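\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{Optimal upper bounds and limits of accuracy for the loss probability in the $GI/M/1/n$ system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the asymptotic formulas for the loss probability $p_n$ of the $GI/M/1/n$ system can be strengthened in two respects. First, we replace them by upper bounds whose constants are the best that hold for all $n$ and all inputs. At load 1, with finite normalized second moment $\rho_2$ of the interarrival time, the bound is $1/p_n\ge 2n/\rho_2+2-2\log 2$. At other loads (in overload, under Cram\'er's condition) it comes from the optimal load-dependent prefactor in Lundberg's inequality, which we find explicitly. Second, for load below 1, and for load 1 with finite variance, we show that the normalized remainder exceeds $(\varepsilon/n)^n$ in absolute value for some $\varepsilon>0$ and infinitely many $n$, unless the input is Poisson, possibly with geometric batches. A weakly dense set of interarrival distributions attains this order.
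\end{abstract}

\section{Introduction}
Let customers arrive at an exponential server of rate $\mu$, and let the system hold at most $n$ of them, the one in service included. The interarrival times have distribution function $A(x)$, mean $1/\lambda\in(0,\infty)$ and Laplace--Stieltjes transform $\alpha(s)$. Put $\rho=\lambda/\mu$ and $\rho_m=\mu^m\int x^m\dd A(x)$. An atom of $A$ at zero is allowed; customers who arrive together are admitted one at a time.

Miyazawa's formula [16] for the loss probability $p_n$, in the form used by Abramov [1], reads
\[
1+\sum_{n=1}^\infty\frac{z^n}{p_n}=\frac{\alpha(\mu-\mu z)}{\alpha(\mu-\mu z)-z},\qquad |z|<\sigma,
\tag{1.1}
\]
where $\sigma$ is the least positive root of $z=\alpha(\mu-\mu z)$. One has $\sigma<1$ for $\rho<1$ and $\sigma=1$ for $\rho\ge1$.

The behavior of $p_n$ for large $n$ was studied by Choi and Kim [7], by Choi, Kim and Wee [8], and in [1], where a theorem of Tak\'acs [19] and Tauberian theorems are applied to (1.1). For $\rho<1$ put
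\[
q=-\mu\alpha'(\mu-\mu\sigma),\qquad C=\frac{\rho(1-q)}{1-\rho}.
\]
Theorem 3.1 of [1] then says that
\[
p_n=\frac{(1-q)\sigma^n}{1-C\sigma^n}+o(\sigma^{2n}).
\tag{1.2}
\]
For $\rho=1$ and $\rho_2<\infty$, Theorem 3.3 of [1] gives
\[
\frac1{p_{n+1}}-\frac1{p_n}=\frac2{\rho_2}+o(1),
\tag{1.3}
\]
and Theorem 3.2 of [1] gives $p_n=\rho_2/(2n)+O(n^{-2}\log n)$ if $\rho_3<\infty$. For $\rho>1$ one has $p_n\to1-1/\rho$.

We ask two questions about these formulas. Which constants turn them into upper bounds for $p_n$ that are valid for every $n$? And how small can the remainders in (1.2) and (1.3) be? Our approach is to write $1/p_n$ as a gamma average of a renewal function whose step density is nonincreasing. The first question then becomes an extremal problem for such renewal functions, which we solve in Section 2. The second becomes a question about the support of a function.

For later work on (1.2) and (1.3) see the survey [2], the heavy-traffic limits of Whitt [21] and the bounds for large $n$ in [3]. For nonasymptotic bounds in finite-buffer queues with Markovian arrivals see Ciucu et al.\ [9]. For remainders in the renewal theorem see Stone [18] and Dombry and Rabehasaina [10]. The closest earlier inequalities are those of Kingman [13], Ross [17], Taylor [20] and Marshall [15]; we compare them with ours in Section 4.

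The practical reason for the first question is buffer dimensioning. A capacity computed from an upper bound is guaranteed to meet a loss target, whereas one computed from an asymptotic formula is not.

\section{Auxiliary results. Renewal inequalities and gamma averages}
This section contains two sharp inequalities (Lemmas 2.2 and 2.3), a comparison needed to prove them (Lemma 2.1), and a form of the Paley--Wiener theorem (Lemma 2.4).

Let $f\ge0$ be a nonincreasing, right-continuous and integrable function on $(0,\infty)$. Write $f(y)=\nu((y,\infty))$, where $\nu$ is a measure on $(0,\infty)$. Put $F(x)=\int_0^xf(y)\dd y$, and let $U=\sum_{j\ge0}F^{*j}$ be the renewal function of $f$. It is continuous on $[0,\infty)$, and $U(0)=1$. If $f$ equals a constant $k$ on $(0,x)$, then $U(x)=e^{kx}$.

In Lemmas 2.1 and 2.2 we assume that, for some $\gamma>0$,
\[
q=\int_0^\infty f(y)\dd y\in(0,1),\qquad \int_0^\infty e^{\gamma y}f(y)\dd y=1 .
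\tag{2.1}
\]
Then $\Psi=1-(1-q)U$ is the tail of a compound geometric distribution. It decreases from $\Psi(0)=q$ to zero and satisfies
\[
\Psi(x)=\int_x^\infty f(y)\dd y+\int_0^x\Psi(x-y)f(y)\dd y .
\tag{2.2}
\]
The ruin probability in the compound Poisson risk model and the tail of the waiting time in the $M/GI/1$ queue with load $q$ have this form [5]. Lundberg's inequality states that $\Psi(x)\le e^{-\gamma x}$.

Given $q\in(0,1)$, define $b>0$, $k$, $\xi$ and $\Theta(q)$ by
\[
\frac b{e^b-1}=q,\qquad k=\frac1{e^b-1},\qquad \xi=\frac1k\log\frac{1-e^{-b}}{1-q},\qquad \Theta(q)=e^{\xi-b}.
\tag{2.3}
\]
As $q\to0$ we have $b\to\infty$ and $\xi=b-1+o(1)$. As $q\to1$ we have $b\sim2(1-q)$ and $\xi/b\to\log2$. Hence
\[
\lim_{q\downarrow0}\Theta(q)=\frac1e,\qquad \lim_{q\uparrow1}\frac{1-\Theta(q)}{1-q}=2-2\log2 .
\tag{2.4}
\]
The function $f_*=k\mathbf 1_{(0,b)}$, for which $\nu=k\delta_b$, satisfies (2.1) with $\gamma=1$. Quantities belonging to $f_*$ are marked with an asterisk.

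\medskip
\noindent{\bf Lemma 2.1.} {\it If (2.1) holds with $\gamma=1$, then
\[
\int_0^x\Psi(y)\dd y\le\int_0^x\Psi_*(y)\dd y\qquad\text{for all }x\ge0,
\tag{2.5}
\]
and
\[
\int te^t\,\nu(\mathrm dt)\ge qe^b .
\tag{2.6}
\]}

\noindent{\bf Proof.} The function $G=F-F_*$ vanishes at 0, is concave on $[0,b]$ and is nonpositive on $[b,\infty)$. So there is $y_0\in[0,b]$ such that $G\ge0$ on $[0,y_0]$ and $G\le0$ on $(y_0,\infty)$. By (2.1),
\[
\int_0^\infty e^y(q-F(y))\dd y=\int_0^\infty(e^y-1)f(y)\dd y=1-q .
\]
The same holds for $F_*$, and therefore $\int_0^\infty e^yG(y)\dd y=0$. For $x\ge y_0$ it follows that
\[
\int_0^xG(y)\dd y\ge\int_0^xe^{y-y_0}G(y)\dd y\ge\int_0^\infty e^{y-y_0}G(y)\dd y=0 .
\]
For $x<y_0$ the left-hand side is also nonnegative. In terms of Stieltjes convolutions, $U-U_*=U*U_**G$. Integrating this identity gives $\int_0^x(U-U_*)\dd y\ge0$, which is (2.5).

Next, $\int te^t\,\nu(\mathrm dt)=q+\int_0^\infty(2+y)e^y(q-F(y))\dd y$, and for $f_*$ this integral equals $qe^b$. Thus the left-hand side of (2.6) minus the right-hand side is
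\[
-\int_0^\infty(2+y)e^yG(y)\dd y=\int_0^\infty(y_0-y)e^yG(y)\dd y\ge0 .
\]
Lemma 2.1 is proved.

\medskip
\noindent{\bf Lemma 2.2.} {\it Under (2.1),
\[
\Psi(x)\le\Theta(q)e^{-\gamma x}\qquad\text{for all }x\ge0 .
\]
Moreover $0<\xi<b$, so that $\Theta(q)<1$. Equality holds for $f=f_*$ at $x=\xi$.}

\medskip
\noindent{\bf Proof.} By a change of scale we may take $\gamma=1$. For a constant $c$ put
\[
D(x)=ce^{-x}-\Psi(x),\qquad \varphi(t)=c(e^t-1)-t .
\]
Subtracting (2.2) from $ce^{-x}=\int_0^\infty ce^{y-x}f(y)\dd y$, we obtain
\[
D(x)=\int_{(x,\infty)}\varphi(t-x)\,\nu(\mathrm dt)+\int_0^xD(x-y)f(y)\dd y .
\tag{2.7}
\]
For $f_*$ and $0\le x\le b$ this becomes
\[
D_*(x)=k\,[\varphi(b-x)+I(x)],\qquad\text{where } I(x)=\int_0^xD_*(y)\dd y .
\tag{2.8}
\]

\emph{Step 1: the extremal function.} Take first $c=1$. Then $\varphi\ge0$ and $D_*(0)>0$, so by (2.8) the function $D_*$ cannot have a first zero in $[0,b]$. Hence $\Psi_*(b)<e^{-b}$. On the other hand, $\Psi_*(0)=q>e^{-b}$. On $[0,b]$ the function $\Psi_*(x)=1-(1-q)e^{kx}$ is strictly decreasing, so it takes the value $e^{-b}$ at exactly one interior point. By (2.3) this point is $\xi$. Since
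\[
(e^x\Psi_*(x))'=(1+k)e^x(\Psi_*(x)-e^{-b}),\qquad 0<x<b,
\]
the maximum of $e^x\Psi_*(x)$ on $[0,b]$ is attained at $\xi$ and equals $\Theta=\Theta(q)$. In particular $\Theta>q$.

From now on $c=\Theta$. Then $D_*\ge0$ on $[0,b]$ and $D_*(\xi)=0$.

\emph{Step 2.} Put $x_1=\log(\Theta/q)$, so that $0<x_1<\xi$. We claim that
\[
\int_{(x,\infty)}\big[\varphi(t-x)+I(x\wedge\xi)\big]\,\nu(\mathrm dt)\ge0\qquad\text{for }x\ge x_1 .
\tag{2.9}
\]
The function $\varphi$ is smallest at $b-\xi$, and $\varphi(b-\xi)+I(\xi)=0$ by (2.8). So for $x\ge\xi$ the integrand is nonnegative.

Let $x_1\le x<\xi$, and put $w(t)=e^t-1-t/q$. By (2.1), $\int w\dd\nu=0$. The function $w$ is strictly convex and vanishes at $0$ and $b$. Hence $w\le0$ on $[0,b]$ and $w'(b)>0$. Define
\[
\theta=\frac{\varphi'(b-x)}{w'(b)}=\frac{\Theta e^{b-x}-1}{e^b-1/q}.
\]
Then $\theta\ge0$ because $x<\xi$, and $\theta\le\Theta e^{-x}$ because $\Theta e^{-x}\le q$. The function
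\[
t\mapsto\varphi(t-x)+I(x)-\theta w(t)
\]
is the sum of $(\Theta e^{-x}-\theta)e^t$ and an affine function, so it is convex. At $t=b$ its derivative is zero and its value is $D_*(x)/k\ge0$. It is therefore nonnegative, and the integral in (2.9) is at least
\[
\theta\int_{(x,\infty)}w\dd\nu=-\theta\int_{(0,x]}w\dd\nu\ge0 .
\]

\emph{Step 3.} Write $D=D^+-D^-$ and $N=\sup D^-\le q$. For $x\le x_1$ we have $\Psi(x)\le q\le\Theta e^{-x}$, that is, $D(x)\ge0$. Let $x>x_1$. By (2.5),
\[
\int_0^xD^+(y)\dd y\ge\int_0^{x\wedge\xi}D(y)\dd y\ge I(x\wedge\xi).
\]
Since $f$ is nonincreasing, it follows that
\[
\int_0^xD(x-y)f(y)\dd y\ge f(x)I(x\wedge\xi)-qN .
\]
Recall that $f(x)=\nu((x,\infty))$. Thus (2.7) and (2.9) give $D(x)\ge-qN$. Consequently $N\le qN$, and $N=0$. Lemma 2.2 is proved.

\medskip
\noindent{\bf Lemma 2.3.} {\it If $f$ is a nonincreasing probability density with mean $m<\infty$, then
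\[
U(x)\ge\frac xm+2-2\log2\qquad\text{for all }x\ge0 .
\]
Equality holds for $f=\mathbf 1_{(0,1)}$ at $x=\log2$.}

\medskip
\noindent{\bf Proof.} For $\gamma>0$ the function $e^{-\gamma y}f(y)$ is nonincreasing and satisfies (2.1) with $q=q_\gamma=1-m\gamma+o(\gamma)$. Its renewal function does not exceed $U$. By Lemma 2.2,
\[
U(x)\ge\frac{1-\Theta(q_\gamma)e^{-\gamma x}}{1-q_\gamma}.
\]
Now let $\gamma\downarrow0$ and use (2.4). For the uniform density, $m=1/2$ and $U(\log2)=2$. Lemma 2.3 is proved.

\medskip
Let $S_n$ be the sum of $n$ independent exponential variables of rate $\mu$. For a continuous function $h$ on $[0,\infty)$ let $L(h)\in[0,\infty]$ be the least $L$ such that $h=0$ on $[L,\infty)$.

\medskip
\noindent{\bf Lemma 2.4.} {\it If $h$ is continuous and $h(x)=O(1+x)$, then
\[
\limsup_{n\to\infty}\,n\,|\E h(S_n)|^{1/n}=e\mu L(h).
\]}

\noindent{\bf Proof.} Summing the gamma densities, we get for $|z|<1$
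\[
\sum_{n\ge1}z^{n-1}\E h(S_n)=\mu\int_0^\infty e^{\mu zx}e^{-\mu x}h(x)\dd x .
\tag{2.10}
\]
We use two classical facts [6]. A series $\sum a_nz^n$ is an entire function of exponential type at most $T$ if and only if $\limsup n|a_n|^{1/n}\le eT$. By the Paley--Wiener theorem, the Fourier transform of a function in $L^2(\mathbb R)$ extends to an entire function of exponential type at most $L$ if and only if the function vanishes almost everywhere outside $[-L,L]$. Apply the first fact to the left-hand side of (2.10) and the second to $e^{-\mu x}h(x)\mathbf 1_{\{x\ge0\}}$. Lemma 2.4 is proved.

\section{The main results on bounds and remainders for the loss probability}
We first rewrite (1.1). Put $\psi(s)=s-\mu+\mu\alpha(s)$, and let $W$ be the renewal function of $\mu(1-A(y))$. Then
\[
\int_0^\infty e^{-sx}W(x)\dd x=\frac1{\psi(s)},\qquad s>\mu-\mu\sigma .
\]
The summation used in (2.10) gives, for $0<z<\sigma$,
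\[
\sum_{n\ge1}z^n\E W(S_n)=\frac{\mu z}{\psi(\mu-\mu z)}=\frac z{\alpha(\mu-\mu z)-z}.
\]
Comparing this with (1.1), we find
\[
\frac1{p_n}=\E W(S_n),\qquad n\ge1 .
\tag{3.1}
\]
For $\rho\le1$ put
\[
\gamma=\mu-\mu\sigma,\qquad f(y)=\mu\int_{(y,\infty)}e^{-\gamma t}\dd A(t).
\tag{3.2}
\]
The function $f$ is nonincreasing, and $e^{\gamma y}f(y)$ is a probability density. Since $\psi(\gamma)=0$,
\[
\psi(s)=(s-\gamma)\Big(1-\int_0^\infty e^{-sy}e^{\gamma y}f(y)\dd y\Big),\qquad \re s\ge0 .
\tag{3.3}
\]
Hence $W(x)=e^{\gamma x}U(x)$, where $U$ is the renewal function of $f$. Lemmas 2.2 and 2.3 now give the following bounds.

\medskip
\noindent{\bf Theorem 3.1.} {\it Let $n\ge1$, and let $\Theta$ be defined by (2.3). If $\rho<1$, then
\[
p_n=\frac{(1-q)\sigma^n}{1-c_n\sigma^n}\qquad\text{with }0\le c_n\le\Theta(q).
\tag{3.4}
\]
If $\rho=1$ and $\rho_2<\infty$, then
\[
\frac1{p_n}=\frac{2n}{\rho_2}+d_n\qquad\text{with }d_n\ge2-2\log2 .
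\tag{3.5}
\]
If $\rho>1$ and the equation $z=\alpha(\mu-\mu z)$ has a root $\tau>1$ at which the integral defining $\alpha$ converges (Cram\'er's condition), then
\[
p_n=\frac{1-1/\rho}{1-c_n\tau^{-n}}\qquad\text{with }0\le c_n\le\Theta(1/\rho).
\tag{3.6}
\]}

\noindent{\bf Proof.} Let $\rho<1$. The function $f$ in (3.2) satisfies (2.1), and its integral is $-\mu\alpha'(\gamma)=q$. Put $a(x)=e^{\gamma x}\Psi(x)$. Then $W(x)=(e^{\gamma x}-a(x))/(1-q)$. Since $\E e^{\gamma S_n}=\sigma^{-n}$, relation (3.1) gives the equality in (3.4) with
\[
c_n=\E a(S_n).
\tag{3.7}
\]
By Lemma 2.2, $0\le a\le\Theta(q)$.

Let $\rho=1$. Then $f=\mu(1-A)$ is a probability density with mean $m=\rho_2/(2\mu)$, and $d_n=\E[U(S_n)-S_n/m]$. So (3.5) follows from Lemma 2.3.

Let $\rho>1$. Then $f=\mu(1-A)$ satisfies (2.1) with $q=1/\rho$ and $\gamma=\mu\tau-\mu$, and $W=(1-\Psi)/(1-q)$. With $a$ defined as before,
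\[
\E\Psi(S_n)=\E\big[e^{-\gamma S_n}a(S_n)\big]=\tau^{-n}\E a(S_n/\tau).
\]
Thus (3.6) holds with $c_n=\E a(S_n/\tau)$. Theorem 3.1 is proved.

\medskip
None of the constants $\Theta(q)$, $2-2\log2$ and $\Theta(1/\rho)$ can be improved. For (3.4) this remains true when the load is prescribed together with $q$.

\medskip
\noindent{\bf Theorem 3.2.} {\it The following limits hold as $n\to\infty$.

(i) Let $\rho<1$ and $q$ be the parameters of some system. The supremum of $c_n$ over all pairs $(A,\mu)$ with these parameters tends to $\Theta(q)$.

(ii) The infimum of $d_n$ over all pairs $(A,\mu)$ with $\rho=1$ and $\rho_2<\infty$ tends to $2-2\log2$.

(iii) Let $\rho>1$. The supremum of $c_n$ over all pairs $(A,\mu)$ with load $\rho$ that satisfy Cram\'er's condition tends to $\Theta(1/\rho)$.}

\medskip
\noindent{\bf Proof.} In view of Theorem 3.1, it is enough to give examples.

(i) Choose the time unit of the given system so that $\gamma=1$. Then $\nu(\mathrm dt)=\mu e^{-t}\dd A(t)$ and $1/\rho=\int te^t\,\nu(\mathrm dt)$. So $1/\rho\ge qe^b$ by (2.6).

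For large $T$ and $0\le\varepsilon\le1/\rho$ consider the new measure
\[
\nu=k'\delta_{b'}+\varepsilon T^{-1}e^{-T}\delta_T,
\]
where $k'$ and $b'$ are determined by
\[
k'b'=q-\varepsilon e^{-T},\qquad k'(e^{b'}-1)=1-\varepsilon T^{-1}(1-e^{-T}).
\]
These equations say that (2.1) holds with $\gamma=1$. The pair $(k',b')$ is continuous in $\varepsilon$ and tends to $(k,b)$ as $T\to\infty$, uniformly in $\varepsilon$. The integral $\int te^t\,\nu(\mathrm dt)=k'b'e^{b'}+\varepsilon$ equals $qe^b$ at $\varepsilon=0$ and exceeds $1/\rho$ at $\varepsilon=1/\rho$. Choose $\varepsilon$ so that it equals $1/\rho$.

Since $\xi<b$, for large $T$ the corresponding $f$ is constant on $(0,\xi)$, and this constant tends to $k$. Hence $a(\xi)\to\Theta(q)$ as $T\to\infty$.

Fix $T$. For large $n$ put $\mu=n/\xi$. Let $\mathrm dA(t)=\mu^{-1}e^t\nu(\mathrm dt)$ on $(0,\infty)$, and place the remaining mass of $A$ at zero. This system has load $\rho$, root $\sigma=1-1/\mu$ and parameter $q$, and (3.2) returns the function $f$ just constructed. The variable $S_n$ has mean $\xi$ and variance $\xi^2/n$. The function $a$ is bounded, continuous and independent of $n$. So $c_n\to a(\xi)$ by (3.7). It remains to let $T\to\infty$.

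(ii) Put $\mu=n/\log2$, and let $A$ have mass $1/\mu$ at 1 and the rest at zero. Then $\rho=1$ and $f=\mathbf 1_{(0,1)}$. By Wald's identity $0\le U(x)-2x\le2$. Since $S_n\to\log2$ in probability, $d_n\to U(\log2)-2\log2=2-2\log2$.

(iii) Take $q=1/\rho$ in (2.3) and $\mu=n/\xi$. Let $A$ have mass $k/\mu$ at $b$ and the rest at zero. Then the load is $\rho$, $f=f_*$ and $\tau=1+1/\mu$. Hence $c_n=\E a_*(S_n/\tau)\to a_*(\xi)=\Theta(1/\rho)$. Theorem 3.2 is proved.

\medskip
We turn to the second question, with $A$ and $\mu$ now fixed. Define the normalized remainder by
\[
R_n=\begin{cases}c_n-C,&\rho<1,\\ d_{n+1}-d_n,&\rho=1,\ \rho_2<\infty,\end{cases}
\]
and put
\[
\Lambda=\limsup_{n\to\infty}\,n|R_n|^{1/n}\in[0,\infty].
\]
By (3.4), the remainder in (1.2) equals $(1-q+o(1))R_n\sigma^{2n}$. The remainder in (1.3) equals $R_n$.

\medskip
\noindent{\bf Theorem 3.3.} {\it Let $\rho<1$, or let $\rho=1$ and $\rho_2<\infty$. If
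\[
1-A(x)=re^{-\eta x},\quad x\ge0,\qquad\text{for some }0<r\le1,\ \eta>0,
\tag{3.8}
\]
then $R_n=0$ for all $n\ge1$. For every other $A$ we have $\Lambda>0$. That is, there is $\varepsilon>0$ such that $|R_n|>(\varepsilon/n)^n$ for infinitely many $n$.}

\medskip
\noindent{\bf Proof.} Put
\[
W_0(x)=\frac{e^{\gamma x}-C}{1-q}\quad(\rho<1),\qquad W_0(x)=\frac{2\mu x}{\rho_2}+d\quad(\rho=1),
\]
where $d=\lim d_n$. For $\rho=1$ we may assume that this limit exists and is finite, since otherwise $R_n$ is not summable and $\Lambda=\infty$. The function $h=W-W_0$ is continuous and is $O(1+x)$.

For $\rho<1$ we have $R_n=-(1-q)\E h(S_n)$. For $\rho=1$ we have
\[
R_n=\E h(S_{n+1})-\E h(S_n),\qquad \E h(S_n)=-\sum_{j\ge n}R_j .
\]
Since $\sum_{j\ge n}(M/j)^j\le2(M/n)^n$ for $n\ge2M$, in both cases $\Lambda$ is unchanged when $R_n$ is replaced by $\E h(S_n)$. By Lemma 2.4,
\[
\Lambda=e\mu L(W-W_0).
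\tag{3.9}
\]
If $\Lambda=0$, then $W=W_0$. Taking Laplace transforms and using $W(0)=1$, we get
\[
\psi(s)=\frac{s(s-\gamma)}{s+\eta}
\]
for some constant $\eta$. This means that $\mu(1-\alpha(s))/s=(\gamma+\eta)/(s+\eta)$, which gives (3.8).

Conversely, (3.8) gives $\psi$ of this form. For $\rho<1$ the residues of $1/\psi$ at $\gamma$ and $0$ are $1/(1-q)$ and $-C/(1-q)$. For $\rho=1$ we have $1/\psi(s)\sim2\mu/(\rho_2s^2)$ as $s\to0$. Partial fractions then give $W=W_0$, so $R_n=0$. Theorem 3.3 is proved.

\medskip
One might expect a geometric lower bound in Theorem 3.3. The next theorem shows that the order $(\varepsilon/n)^n$ is exact, and that it occurs near every interarrival distribution.

\medskip
\noindent{\bf Theorem 3.4.} {\it Fix $\mu$ and $\lambda$ with $\rho\le1$.

(i) Every value $\Lambda\in(0,\infty)$ is attained by an absolutely continuous interarrival distribution with mean $1/\lambda$ and an exponentially bounded tail.

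(ii) The distributions of this kind with $0<\Lambda<\infty$ are weakly dense among all distributions on $[0,\infty)$ with mean $1/\lambda$.}

\medskip
\noindent{\bf Proof.} We perturb $W$ and then recover the interarrival distribution. A hat denotes the Laplace transform.

\emph{Step 1: the perturbation.} Suppose that $A$ has a density bounded below by a positive multiple of $e^{-\eta x}$, where $\eta>0$. Suppose also that $P(s)=(s+\eta)\psi(s)$ is rational and has no poles in $\re s\ge-\eta$. Let $u_j$ be smooth real functions on $[0,\infty)$, each vanishing near 0, such that
\[
e^{\eta x}u_j^{(i)}(x)\to0\quad\text{in $L^1$ and in $L^\infty$ as }j\to\infty,\qquad i=0,\dots,4 .
\tag{3.10}
\]
Put $v_j=(\mathrm d/\mathrm dx+\eta)^2u_j$. We show that, for large $j$, the function $W-v_j$ takes the place of $W$ for another interarrival distribution $A_j$.

Since $P(s)=O(s^2)$ at infinity, each of $(s+\eta)P$ and $P^2$ is a polynomial of degree at most 4 plus the transform of a function that is integrable with weight $e^{\eta x}$. Hence there are real functions $g_1,g_2$, depending on $j$, such that
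\[
\hat g_1=(s+\eta)P\hat u_j=\psi\hat v_j,\qquad \hat g_2=P^2\hat u_j=\psi^2\hat v_j .
\]
By (3.10), $\|e^{\eta x}g_1\|_1\to0$ and $\|e^{\eta x}g_2\|_\infty\to0$. For large $j$ put $g=g_2+g_2*g_1+g_2*g_1*g_1+\cdots$, with ordinary convolutions. Then
\[
\|e^{\eta x}g\|_\infty\le\frac{\|e^{\eta x}g_2\|_\infty}{1-\|e^{\eta x}g_1\|_1}\to0,\qquad
\hat g=\frac{\psi^2\hat v_j}{1-\psi\hat v_j}\quad(\re s>-\eta).
\]
Thus $A'+g/\mu\ge0$ for large $j$. Because of the factor $\psi^2$, the function $\hat g$ has zeros of order at least two at $0$ and $\gamma$, and of order at least four at $0$ if $\rho=1$.

It follows that $A'+g/\mu$ is the density of a distribution $A_j$ with the same $\rho$ as $A$. It has the same $\sigma$ and $q$ if $\rho<1$, and the same $\rho_2$ if $\rho=1$. Its tail is exponentially bounded, and $A_j\to A$ in total variation. Finally,
\[
\frac1{\psi+\hat g}=\frac1\psi-\hat v_j,
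\]
so the function $W$ belonging to $A_j$ is $W-v_j$.

\emph{Step 2: proof of (i).} Let $A$ be exponential and $\eta=\lambda$. Then $P(s)=s(s-\gamma)$ and $W=W_0$. Take $u_j=u/j$, where $u$ is smooth with support $[L/2,L]$. By uniqueness for the equation $(\mathrm d/\mathrm dx+\eta)^2u=0$ we have $L(v_j)=L$. By (3.9), $A_j$ has $\Lambda=e\mu L$, and $L>0$ is arbitrary.

\emph{Step 3: preparing the distribution for (ii).} Finite mixtures of Erlang distributions approximate any distribution on $[0,\infty)$ with finite mean weakly, together with its mean [4, Section III.4]. After rescaling, it suffices to approximate such a mixture $A_0$ with mean $1/\lambda$. Let $\alpha_0$ and $\psi_0$ be its functions $\alpha$ and $\psi$.

By (3.3), the only zeros of $\psi_0$ in $\re s\ge0$ are $0$ and $\gamma$. They are simple if $\rho<1$ and form a double zero if $\rho=1$. Choose $\eta>0$ so small that the rational function $\psi_0$ has no poles and no further zeros in $\re s\ge-2\eta$. Since $\psi_0$ is strictly convex on $[-2\eta,0]$ and $\psi_0'(0)\le0=\psi_0(0)$, it is positive on $[-2\eta,0)$.

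Let $A$ have the transform
\[
\alpha(s)=(1-\varepsilon)\alpha_0(t_\varepsilon s)+\frac{\varepsilon\eta}{s+\eta},\qquad t_\varepsilon=\frac{1-\varepsilon\lambda/\eta}{1-\varepsilon}.
\]
Its mean is $1/\lambda$, and it tends weakly to $A_0$ as $\varepsilon\to0$. For small $\varepsilon$ it satisfies the assumptions of Step 1.

In the half-plane $\re s\ge-3\eta/2$, the function $P$ converges locally uniformly to $(s+\eta)\psi_0(s)$, and $P(s)=s^2+O(1+|s|)$ uniformly in small $\varepsilon$. By Rouch\'e's theorem, $P$ has exactly three zeros there when $\varepsilon$ is small, counted with multiplicity. Two of them are $0$ and the value of $\gamma$ belonging to $A$. The third lies in $(-3\eta/2,-\eta)$, because $P(-\eta)=\mu\varepsilon\eta>0$ and $P(-3\eta/2)<0$. Fix such an $\varepsilon$.

\emph{Step 4: cutting off the remainder.} Expand $1/\psi$ in partial fractions. The poles at $0$ and $\gamma$ contribute $W_0$ to $W$. By Step 3, $h=W-W_0$ is a nonzero real exponential polynomial, all of whose exponents have real part less than $-\eta$. Let $u$ be the exponential polynomial with the same exponents for which $(\mathrm d/\mathrm dx+\eta)^2u=h$.

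Choose a smooth function $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, and put $u_j(x)=\chi(x-j)u(x)$. Then (3.10) holds. The function $h-v_j$ equals $h$ on $[0,j]$ and vanishes on $[j+1,\infty)$. Since $h$ is analytic and nonzero, $0<L(h-v_j)<\infty$. By (3.9), the distributions $A_j$ of Step 1 have $0<\Lambda<\infty$, and they converge to $A$. Theorem 3.4 is proved.

\section{Discussion}
Theorems 3.1 and 3.2 give the best constants with which the formulas of [1] and [8] become upper bounds for every $n$. In (1.2), the constant $C$ has to be raised to $\Theta(q)$, and no smaller function of $\rho$ and $q$ will do. For orientation, $\Theta(0.1)\approx0.45$, $\Theta(0.5)\approx0.70$, $\Theta(0.9)\approx0.94$ and $2-2\log2\approx0.614$.

Representation (3.1) is an elementary inversion of (1.1). Combined with it, Lundberg's inequality gives $c_n\le1$ and Wald's identity gives $d_n\ge0$. The refinements of Kingman [13], Ross [17] and Taylor [20] replace the prefactor 1 by
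\[
\sup_x\frac{\int_x^\infty f(y)\dd y}{\int_x^\infty e^{\gamma(y-x)}f(y)\dd y}.
\]
This depends on the whole distribution and equals 1 whenever $f$ has bounded support. In that case Marshall's lower bound [15] likewise gives only $d_n\ge0$. The ruin bounds of H\"urlimann [11] use the mean, variance and range of the claims. Lorden's inequality [14] and its recent refinements [12] bound the overshoot from above, whereas we need a bound from below. In particular, [14] gives $d_n\le4\rho_3/(3\rho_2^2)$, so the logarithm in Theorem 3.2 of [1] can be removed by known results.

Lemmas 2.2 and 2.3 appear to be new. Lemma 2.2 also gives the best prefactor depending on the load alone in Lundberg's inequality for the compound Poisson model and in Kingman's bound for the $M/GI/1$ queue. By (2.4), it tends to $1/e$ in light traffic. Two ingredients of the proof are standard: the single-crossing argument of Lemma 2.1, and comparison with an exponential through the renewal equation, as in [13] and [20]. The new step is to bound the last integral in (2.7) from below by its value in the extremal case, instead of discarding it.

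The examples in Theorem 3.2 have an atom at zero. Moving it to a small positive point, and rescaling to keep the load, changes $p_n$ and the other parameters arbitrarily little. So the bounds are also tight for strictly positive interarrival times. In these examples $\sigma\to1$, $\rho_2\to\infty$ or $\tau\to1$, and we do not determine the best constant when $\sigma$, $\rho_2$ or $\tau$ is fixed as well. At load 1 little can be gained in this way. The two-point distribution in the proof of Theorem 3.2(ii) has $\rho_2=\mu$, and for fixed $\mu\ge1$ the renewal theorem gives $d_n\to2/3$. So for each $\rho_2$ the best constant lies between $2-2\log2$ and $2/3$.

Theorems 3.3 and 3.4 also appear to be new. The works [7], [10] and [18] give upper estimates for remainders, or expansions over the roots of the characteristic equation under tail assumptions. Theorem 3.3 is a lower bound that needs no assumptions beyond those of (1.2) and (1.3). The behavior found in Theorem 3.4 does not occur for phase-type input, since there $W-W_0$ is analytic and $\Lambda$ is $0$ or $\infty$.

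Finally, our results are not consequences of Tak\'acs' recurrence alone. If $\alpha(\mu-\mu z)$ in (1.1) is replaced by the generating function $(1+z^2)/2$, whose second factorial moment is 1, the coefficient of $z^n$ is exactly $2n$ for $n\ge1$. The analogues of $d_n$ and $R_n$ then vanish. Our proofs use the fact that the number of potential services between two arrivals has a mixed Poisson distribution.

\section*{References}
\begin{enumerate}
\renewcommand{\labelenumi}{[\arabic{enumi}]}
\item V.M. Abramov, Asymptotic analysis of the $GI/M/1/n$ loss system as $n$ increases to infinity, Ann. Oper. Res. 112 (2002) 35--41.
\item V.M. Abramov, Tak\'acs' asymptotic theorem and its applications: A survey, arXiv:0712.2480.
\item V.M. Abramov, Bounds for the loss probability in large loss queueing systems, arXiv:0804.2310.
\item S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. (Springer, New York, 2003).
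\item S. Asmussen and H. Albrecher, \emph{Ruin Probabilities}, 2nd ed. (World Scientific, Singapore, 2010).
\item R.P. Boas, \emph{Entire Functions} (Academic Press, New York, 1954).
\item B.D. Choi and B. Kim, Sharp results on convergence rates for the distribution of $GI/M/1/K$ queues as $K$ tends to infinity, J. Appl. Probab. 37 (2000) 1010--1019.
\item B.D. Choi, B. Kim and I.-S. Wee, Asymptotic behavior of loss probability in $GI/M/1/K$ queue as $K$ tends to infinity, Queueing Systems 36 (2000) 437--442.
\item F. Ciucu, F. Poloczek and A. Rizk, Queue and loss distributions in finite-buffer queues, Proc. ACM Meas. Anal. Comput. Syst. 3 (2019).
\item C. Dombry and L. Rabehasaina, High order expansions for renewal functions and applications to ruin theory, arXiv:1611.09197.
\item W. H\"urlimann, Improved analytical bounds for some risk quantities, ASTIN Bull. 26 (1996) 185--199.
\item E.Yu. Kalimulina and M.Ya. Kelbert, Uniform Lorden-type bounds for overshoot moments for standard exponential families: small drift and an exponential correction, arXiv:2603.09504.
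\item J.F.C. Kingman, Inequalities in the theory of queues, J. Roy. Statist. Soc. Ser. B 32 (1970) 102--110.
\item G. Lorden, On excess over the boundary, Ann. Math. Statist. 41 (1970) 520--527.
\item K.T. Marshall, Linear bounds on the renewal function, SIAM J. Appl. Math. 24 (1973) 245--250.
\item M. Miyazawa, Complementary generating functions for the $M^X/GI/1/k$ and $GI/M^Y/1/k$ queues and their application to the comparison of loss probabilities, J. Appl. Probab. 27 (1990) 684--692.
\item S.M. Ross, Bounds on the delay distribution in $GI/G/1$ queues, J. Appl. Probab. 11 (1974) 417--421.
\item C. Stone, On moment generating functions and renewal theory, Ann. Math. Statist. 36 (1965) 1298--1301.
\item L. Tak\'acs, \emph{Combinatorial Methods in the Theory of Stochastic Processes} (Wiley, New York, 1967).
\item G.C. Taylor, Use of differential and integral inequalities to bound ruin and queuing probabilities, Scand. Actuar. J. (1976) 197--208.
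\item W. Whitt, Heavy-traffic limits for loss proportions in single-server queues, Queueing Systems 46 (2004) 507--536.
\end{enumerate}

\end{document}
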